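# Constant Step Size Least-Mean-Square without Independence: Exact Learning Curves and Optimal Step-Sizes for Long Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** In adaptive filtering, the least-mean-squares algorithm (LMS) is fed overlapping windows of a single signal, yet its standard theory treats these windows as independent. We remove this assumption for long filters, at every stable step-size. When the filter length $d$ and the number of iterations grow proportionally: (a) the bias and variance terms have deterministic limits, described by one function that does not depend on the input; (b) up to absolute constants, each frequency relaxes on the time scale of successive over-relaxation rather than gradient descent, so the independence theory is wrong at leading order; (c) an explicit step-size is optimal up to constants. Compared with independent sampling, the natural order can reduce the number of iterations from $d\kappa$ to $d\sqrt\kappa$, where $\kappa$ is the condition number, or increase it by an unbounded factor. For binary white input we also prove a rate of the optimal order for every finite $d$.

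## 1 Introduction

Constant step-size stochastic gradient descent for least squares is well understood when the observations are independent. The covariance of the iterates then follows a closed linear recursion. Défossez and Bach (2014) used it to compute the bias and variance terms exactly, to bound the step-size by $2/\mathrm{Tr}(H)$, where $H$ is the input covariance, and to measure the effect of the sampling distribution.

In the classical applications of LMS, such as echo cancellation and system identification, independence fails badly. Two consecutive regressors share $d-1$ of their $d$ entries, and the recursion does not close. The usual practice, known as the *independence theory*, is to apply the formulas for independent data anyway (Widrow et al., 1976; Macchi, 1995). Whether this is legitimate is a long-standing question (Mazo, 1979). The known justifications let the step-size $\gamma$ tend to zero, whereas long filters are run with $\gamma\,\mathrm{Tr}(H)$ of order one.

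We answer the question for long filters in this regime. Our contributions are as follows.

- In Section 3.1, for binary white input, we show that LMS converges at the rate it has with independent data, up to an absolute constant. This holds for all $d$ and all $\gamma<2/\mathrm{Tr}(H)$.
- In Sections 3.2 to 3.4, we compute the limiting bias and variance terms for general linear input processes, with or without averaging. Frequencies decouple, and each behaves like a filter with white input and an explicit *complex* step-size.
- In Section 4, we compare the natural order with independent sampling and optimize the step-size. The independence theory errs by unbounded factors in both directions, and it is not exact even for white input.

### 1.1 Problem setup

Let $(v_t)_{t\in\mathbb Z}$ be i.i.d. real variables with mean zero, variance one and finite moments of all orders. The input is
$$u_t=\sum_{j\in\mathbb Z}h_jv_{t-j},\qquad h_j\in\mathbb R,\quad \sum_j|h_j|<\infty,\quad\sum_jh_j^2=1 .$$
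We observe
$$X_t=(u_t,u_{t-1},\dots,u_{t-d+1})^T,\qquad Y_t=X_t^Tw^*+\varepsilon_t .$$
The noise $\varepsilon$ is stationary, centered and independent of $u$, with a continuous spectral density $N$. White noise corresponds to $N=\sigma^2$. With $H=\mathbb E[X_tX_t^T]$ we have $\mathrm{Tr}(H)=d$, and the excess risk is $f(w)-f^*=(w-w^*)^TH(w-w^*)$.

**LMS with constant step-size.** The algorithm is $w_t=w_{t-1}-\gamma X_t(X_t^Tw_{t-1}-Y_t)$, with average $\bar w_n=\frac1n\sum_{t=1}^nw_t$. We write $\gamma=\alpha/d$, so that $\alpha=\gamma\,\mathrm{Tr}(H)$. The error $\eta_t=w_t-w^*$ satisfies
$$\eta_t=(I-\gamma X_tX_t^T)\eta_{t-1}+\gamma\varepsilon_tX_t .$$
We denote the transition matrix by
$$M_n=(I-\gamma X_nX_n^T)\cdots(I-\gamma X_1X_1^T).$$

### 1.2 Related work

**Independent observations.** Sharp results are available for averaged LMS (Bach and Moulines, 2013; Défossez and Bach, 2014), for acceleration by momentum (Jain et al., 2018), for high-dimensional limits (Paquette et al., 2021) and for the last iterate (Dereziński and Dong, 2026; Schliserman and Koren, 2026). They do not cover overlapping windows.

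**Dependent observations.** Mazo (1979), Macchi and Eweda (1983) and Guo et al. (1997) treat small step-sizes with $d$ fixed. General bounds for Markovian data lose a factor of the mixing time (Nagaraj et al., 2020), which here is at least of order $d$. Douglas and Pan (1995) derive exact moment recursions, whose size limits them to very short filters.

**Long filters.** The closest works are approximate analyses. Clarkson and White (1987) replace $X_t^TX_s$ by its mean, which produces the feedback factor $1+\alpha R$ used below. Butterweck (2001) develops a wave model of long filters. The fluctuations of $X_t^TX_s$ are of order $\sqrt d$, and over $d$ iterations their total effect is of order one, so they must be kept. To our knowledge, no rigorous learning curve was known in this regime.

**Tools.** We use the energy inequalities of LMS (Hassibi et al., 1996), the relation between row-action methods and over-relaxation on the Gram matrix (Björck and Elfving, 1979), and the moment computation for random Toeplitz matrices (Hammond and Miller, 2005; Bryc et al., 2006).

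## 2 Spectral prerequisites

We write $\int$ for the average over $\omega\in[-\pi,\pi]$. For a continuous periodic function $\varphi(\omega)\sim\sum_k\varphi_ke^{-ik\omega}$, let $T(\varphi)$ be the Toeplitz matrix $(\varphi_{j-k})_{j,k}$, with size given by the context. Its operator norm is at most $\max|\varphi|$.

Let $r_k=\mathbb E[u_0u_k]$ and
$$R(\omega)=\sum_{k\ge1}r_ke^{-ik\omega},\qquad S(\omega)=1+2\,\mathrm{Re}\,R(\omega).$$
Then $H=T(S)$ and $S=|\hat h|^2$, where $\hat h(\omega)=\sum_jh_je^{-ij\omega}$. When $S>0$, we set $\kappa=S_{\max}/S_{\min}$.

Let $\mathbb D=\{z\in\mathbb C:|1-z|<1\}\cup\{0\}$ and $\rho(z)=1-|1-z|^2$. For $0<\alpha<2$, the *effective step-size* at frequency $\omega$ is
$$z_\omega=\frac{\alpha S(\omega)}{1+\alpha R(\omega)},\qquad\text{so that}\qquad \rho(z_\omega)=\frac{\alpha(2-\alpha)S(\omega)}{|1+\alpha R(\omega)|^2}. \tag{2.1}$$
The denominator $1+\alpha R$ has real part at least $1-\alpha/2$, and $z_\omega\in\mathbb D$.

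The number $1-z_\omega$ is the factor by which one sweep of successive over-relaxation (SOR) with parameter $\alpha$ multiplies frequency $\omega$, for the infinite Toeplitz system with symbol $S$.

## 3 Main results

We first study binary white input with a complex step-size. Every other input will be reduced to this case.

### 3.1 White input at every step-size

**Theorem 1 (Non-asymptotic rate).** *Let the $u_t$ be independent uniform signs and let $\gamma=z/d$ with $z\in\mathbb D$. There are absolute constants $c,C>0$ such that, for all $d,n\ge1$ and all unit vectors $\eta\in\mathbb R^d$, with $\tau=n/d$,*
$$\mathbb E\|M_n\eta\|^2\le C\,e^{-c\rho(z)\tau}, \tag{3.1}$$
$$\mathbb E\|M_n\eta\|^2\le C\sqrt{1+\tau}\;|1-z|^{2\tau(1-C\sqrt{|z|})}\qquad\text{if }|z|\le c, \tag{3.2}$$
$$\tfrac1d\|M_n\|_F^2\ge\max\big\{|1-z|^{2\tau},\ 1-\rho(z)\tau\big\}. \tag{3.3}$$

For independent sign vectors, the left side of (3.1) equals $(1-\rho(z)/d)^n$. The overlap thus costs neither a mixing time nor a logarithm of $d$.

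The proof first treats small real $z$, uniformly in $d$, by bounding the influence of each input sample on the iterate. It then uses the subharmonicity of $z\mapsto\log\mathbb E\|M_n\eta\|^2$ to reach all stable step-sizes.

### 3.2 Bias term

From now on, $\eta_0$ is independent of $(u,\varepsilon)$ and $\mathbb E[\eta_0\eta_0^T]=T(P)/d$, where $P\ge0$ is continuous and even. The function $P$ gives the distribution of the initial error over frequencies. We have
$$\mathbb E[\eta_t\eta_s^T\mid u]=\Delta^{\rm bias}_{t,s}+\Delta^{\rm variance}_{t,s},$$
where the first term is the value for $\varepsilon=0$ and the second is the value for $\eta_0=0$. In the next two theorems, $\theta\ge\theta'\ge0$ are fixed, $t=\lfloor\theta d\rfloor$, $s=\lfloor\theta'd\rfloor$ and $d\to\infty$.

**Theorem 2 (Limit of the bias term).** *In the setting of Theorem 1, the limit*
$$\Gamma(z;\theta,\theta')=\lim_{d\to\infty}\tfrac1d\,\mathbb E\,\mathrm{Tr}(M_tM_s^*)$$
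*exists for every $z\in\mathbb D$. For every input of Section 1.1, every $0<\alpha<2$ and every continuous $\varphi$,*
$$\mathrm{Tr}\big(T(\varphi)\Delta^{\rm bias}_{t,s}\big)\longrightarrow\int\varphi(\omega)P(\omega)\,\Gamma(z_\omega;\theta,\theta')\quad\text{in probability.}$$

The law of the input therefore enters only through $z_\omega$. We write $\Psi(z,\tau)=\Gamma(z;\tau,\tau)$. This function inherits all the bounds of Theorem 1, and in particular
$$\max\big\{|1-z|^{2\tau},\ 1-\rho(z)\tau\big\}\le\Psi(z,\tau)\le Ce^{-c\rho(z)\tau}. \tag{3.4}$$
So $d$ iterations of LMS never do better than one sweep of SOR, and the half-life of frequency $\omega$ is of order $d/\rho(z_\omega)$ iterations.

Larger step-sizes are unstable. Since $\|X_t\|^2/d\to1$ uniformly over $t\le\tau d$, for $\alpha>2$ we have $\frac1d\|M_n\|_F^2\ge|\det M_n|^{2/d}\to(\alpha-1)^{2\tau}$.

### 3.3 Variance term

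**Theorem 3 (Limit of the variance term).** *For every input of Section 1.1, every $0<\alpha<2$ and every continuous $\varphi$,*
$$\mathrm{Tr}\big(T(\varphi)\Delta^{\rm variance}_{t,s}\big)\longrightarrow\frac{\alpha}{2-\alpha}\int\varphi N\,\big[\Gamma(z_\omega;\theta-\theta',0)-\Gamma(z_\omega;\theta,\theta')\big]\quad\text{in probability.}$$

### 3.4 Comparing both terms

Take $\varphi=S$ and $n=\lfloor\tau d\rfloor$. The two theorems give the learning curve of LMS:
$$\mathbb E[f(w_n)-f^*\mid u]\longrightarrow\int SP\,\Psi(z_\omega,\tau)+\frac{\alpha}{2-\alpha}\int SN\,\big[1-\Psi(z_\omega,\tau)\big]. \tag{3.5}$$

For the averaged iterate, the limit is the average of the two limits over $0\le\theta'\le\theta\le\tau$. Indeed, by Lemma 5 the traces are uniformly bounded on an event of probability tending to one, so bounded convergence applies.

We have $|\Gamma(z;\theta,\theta')|^2\le\Psi(z,\theta)\Psi(z,\theta')$. Moreover, the average of $\mathrm{Re}\,\Gamma(z;\theta,\theta')$ is nonnegative, being a limit of squared norms. By (3.4) and (2.1), the limiting excess risk of $\bar w_n$ is therefore at most
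$$C\int SP\,\min\Big\{1,\frac1{\rho(z_\omega)^2\tau^2}\Big\}+\frac{C}{(2-\alpha)^2\,\tau}\int N\,|1+\alpha R|^2 .$$
The two orders found by Défossez and Bach (2014) survive. The bias term is $O(1/n^2)$, and the variance term is $O(d/n)$ with no dependence on the smallest eigenvalue of $H$. What changes is the time needed to forget the initial condition.

## 4 Natural order and independent sampling

### 4.1 Impact of the order

With independent regressors, the mean of $\eta_t$ follows gradient descent, and its energy at frequency $\omega$ decays as $e^{-2\alpha S(\omega)\tau}$. Consider a weakly excited frequency, meaning that $|z_\omega|$ is small. By (3.2) and (3.3), the upper and lower limits of $-\tau^{-1}\log\Psi(z_\omega,\tau)$ as $\tau\to\infty$ both equal
$$2\alpha S(\omega)\cdot\frac{1-\alpha/2}{|1+\alpha R(\omega)|^2}\cdot\Big(1+O\big(\sqrt{|z_\omega|}\big)\Big).$$
The independence theory misses the middle factor.

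Strongly excited frequencies are affected too. If $r_k=q^{|k|}$ and $\alpha=1$, then $\rho(z_\omega)=1-q^2$ for all $\omega$. All frequencies then relax on the same time scale, although the eigenvalues of $H$ spread over a ratio of $(1+q)^2/(1-q)^2$.

For white input, $z_\omega=\alpha$, and the independence theory predicts $\Psi(\alpha,\tau)=e^{-\alpha(2-\alpha)\tau}$. This is also inexact.

**Proposition 1.** *For fixed $\tau>0$, as $\alpha\downarrow0$,*
$$\Psi(\alpha,\tau)=e^{-\alpha(2-\alpha)\tau}-8\alpha^3\int_0^{\min(1,\tau)}(\tau-y)\,y\,(1-y)\,dy+O(\alpha^4).$$

### 4.2 Optimal step-size for the bias term

Assume $S>0$. Let $\tau_{\rm rel}(\alpha)$ be the infimum of the $\tau$ such that $\Psi(z_\omega,\tau)\le1/2$ for all $\omega$. This is the time, in units of $d$ iterations, needed to halve the bias term for every initial spectrum. We use $\asymp$ for equality up to absolute constants.

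**Corollary 1.** *Let $\chi=\max_\omega|1+2R(\omega)|^2/S(\omega)$ and $a=2/\alpha-1$. Then*
$$\tau_{\rm rel}(\alpha)\asymp\frac a{S_{\min}}+\frac\chi a .$$
*Consequently, the following step-size is optimal up to an absolute constant:*
$$\alpha_*=\frac2{1+\sqrt{\chi S_{\min}}},\qquad\text{with}\qquad\tau_{\rm rel}(\alpha_*)\asymp\sqrt{\chi/S_{\min}}\ \ge\ \sqrt\kappa .$$

*Proof.* By (3.4), $\tau_{\rm rel}\asymp\max_\omega1/\rho(z_\omega)$. By (2.1),
$$\frac1{\rho(z_\omega)}=\frac a{4S}+\frac12+\frac{|1+2R|^2}{4aS}.$$
Since $\mathrm{Re}(1+2R)=S$, we have $\chi\ge S_{\max}$. Hence $a/S_{\min}+\chi/a\ge2$, which absorbs the constant term. It remains to minimize over $a$. ∎

For independent Gaussian regressors with the same covariance, the best step-size gives a relaxation time of order $1/S_{\min}$. The lower bound comes from the mean recursion and $\alpha<2$. For the upper bound, at $\alpha=1$ each step multiplies $\mathbb E\|\eta_t\|^2$ by at most $1-(1-o(1))S_{\min}/d$.

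**The natural order can accelerate.** Let $S(\omega)=1+q\cos\omega$ with $0<q<1$, which is a two-term moving average. Then $\chi=1+q$ and
$$\alpha_*=\frac2{1+\sqrt{1-q^2}},$$
which is the optimal SOR parameter of Young (1954). Plain LMS, with no momentum, needs of order $d\sqrt\kappa$ iterations. With independent sampling it needs at least of order $d\kappa$, whatever the step-size.

**The natural order can be slower.** Let $r_k=q^{|k|}/2$ for $k\ne0$, and let $q\uparrow1$. Then $S_{\min}\ge1/2$, so independent sampling needs $O(d)$ iterations. The natural order needs at least of order $d\sqrt\kappa$ for every step-size, and $\kappa\to\infty$.

## 5 Conclusion

We have determined the learning curve of long LMS filters without the independence assumption, over the whole stable range of step-sizes. It is governed by the symbol of over-relaxation. This gives a step-size rule, and shows that the order of the observations can change the dependence on the condition number.

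Some limitations remain. The function $\Gamma$ is characterized as a limit and bounded on both sides, but we have no closed form for it. For colored input, our statements hold in probability as $d\to\infty$, with a fixed spectrum and a stationary initial error. A finite-$d$ version of Corollary 1 is left open.

## Appendix

### A. Proof of Theorem 1

In this part the $u_t$ are independent signs, and $C$ and $\lesssim$ refer to absolute constants. For a function $F$ of the signs, let $D_sF=(F-F')/2$, where $F'$ is obtained by flipping $u_s$.

#### Some lemmas

The first lemma is a discrete form of the usual bound on creation and annihilation operators.

**Lemma 1.** *Let $F$ be a Hilbert-valued function of finitely many signs, let $I$ be a set of $d$ indices, and let the $U_i$ be deterministic linear isometries. Then*
$$\mathbb E\Big\|\sum_{i\in I}u_iU_iF\Big\|^2\le4d\Big(\mathbb E\|F\|^2+\sum_{i\in I}\mathbb E\|D_iF\|^2\Big).$$

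*Proof.* In the $i$-th term, split $F=D_iF+(F-D_iF)$. By Cauchy–Schwarz, the first parts sum to a vector of second moment at most $d\sum_i\mathbb E\|D_iF\|^2$.

Expand $F=\sum_WF_Wu_W$ in Walsh monomials. The second parts sum to $\sum_Wu_W\sum_{i\in W\cap I}U_iF_{W\setminus i}$, whose second moment is at most
$$\sum_W|W\cap I|\sum_{i\in W\cap I}\|F_{W\setminus i}\|^2\le d\sum_W(1+|W\cap I|)\|F_W\|^2 .$$
Finally, $\sum_W|W\cap I|\,\|F_W\|^2=\sum_{i\in I}\mathbb E\|D_iF\|^2$. ∎

In Lemmas 2 to 4, $z$ is real and $0<z\le z_0$, for a small absolute constant $z_0$. Let $\eta_t=M_t\eta$ and $e_t=X_t^T\eta_{t-1}$, with $e_t=0$ for $t\le0$. With $I_t=\{t-d+1,\dots,t\}$, set
$$\psi_t=\mathbb E\|\eta_t\|^2,\qquad\mathcal E_t=\mathbb E\,e_t^2,\qquad\nu_t=\sum_{s\in I_t}\mathbb E\|D_s\eta_t\|^2 .$$
Since $\|X_t\|^2=d$,
$$\psi_{t-1}-\psi_t=\frac{z(2-z)}d\,\mathcal E_t . \tag{A.1}$$

For $\beta\in[0,1]$, define the weights $\pi_t=e^{\beta\min(t,n)/d}$, and write $\langle x\rangle=\sum_{t\ge0}\pi_tx_t$. The weights are nondecreasing and change by at most a factor $e$ over $d$ steps.

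All weighted sums below are finite, because $\psi_t$ decays geometrically for fixed $d$ and $z$. To see this, note that every factor of $M_t$ is a contraction. In each block of $2d$ steps, independently and with positive probability, the last $d$ regressors are linearly independent. For example, they may form the Toeplitz matrix with $-1$ above the diagonal and $1$ elsewhere. The product over such a block has norm less than one.

**Lemma 2 (Recent inputs have little influence).** $\langle\nu\rangle\lesssim z\,(\langle\psi\rangle+\langle\mathcal E\rangle)$.

*Proof.* Fix $s$, and mark with a prime the run in which $u_s$ is flipped. The two runs agree before time $\max(s,1)$. Let $\delta_0,\dots,\delta_{d-1}$ be the canonical basis. For $\max(s,1)\le t<s+d$ we have $X_t-X'_t=2u_s\delta_{t-s}$. Write
$$\eta_t-\eta'_t=\xi_t-2\gamma u_s\sum_{i=s}^te_i\delta_{i-s},\qquad y_t=e_t-e'_t . \tag{A.2}$$
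Subtracting the two recursions gives $\xi_t=\xi_{t-1}-\gamma y_tX'_t$, started from zero, and $y_t=X_t'^T\xi_{t-1}+g_{s,t}$, where
$$g_{s,t}=2u_s\Big(\eta_{t-1}(t-s)-\gamma\sum_{i=s}^{t-1}u_{t+s-i}\,e_i\Big).$$
As $z\le1$,
$$\|\xi_t\|^2-\|\xi_{t-1}\|^2=-2\gamma y_t(y_t-g_{s,t})+\gamma zy_t^2\le-\tfrac\gamma2y_t^2+2\gamma g_{s,t}^2 .$$
Summing over $\max(s,1)\le i\le t$ yields
$$\|\xi_t\|^2+\frac\gamma2\sum_iy_i^2\le2\gamma\sum_ig_{s,i}^2 . \tag{A.3}$$

For $t\ge1$, let $\mathcal G_t=\sum_{s\in I_t}\mathbb E\,g_{s,t}^2$ and $\mathcal Y_t=\sum_{s\in I_t}\mathbb E(D_se_t)^2$. Both are set to zero for $t\le0$. Summing (A.3) over $s$ with the weights gives $\langle\mathcal Y\rangle\lesssim\langle\mathcal G\rangle$. Equations (A.2) and (A.3) also give $\nu_t\lesssim\sum_{i\in I_t}(\gamma\mathcal G_i+\gamma^2d\,\mathcal E_i)$, hence
$$\langle\nu\rangle\lesssim z\langle\mathcal G\rangle+z^2\langle\mathcal E\rangle . \tag{A.4}$$

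It remains to bound $\mathcal G_t$. Let $F=(e_i1_{t-d<i<t})_i\in\ell^2(\mathbb Z)$, and let $U_j$ be translation by $j$. For $s\in I_t$, the sum in the definition of $g_{s,t}$ is coordinate $t+s$ of $\sum_{j\in I_t}u_jU_jF$. Since $D_je_i=0$ for $j>i$, Lemma 1 gives
$$\mathcal G_t\lesssim\psi_{t-1}+\gamma^2d\sum_{i\in I_t}(\mathcal E_i+\mathcal Y_i).$$
Therefore $\langle\mathcal G\rangle\lesssim\langle\psi\rangle+z^2\langle\mathcal E\rangle+z^2\langle\mathcal G\rangle$. For small $z_0$ the last term is absorbed on the left, and (A.4) concludes. ∎

**Lemma 3 (The error is visible in the output).** *For $t\ge0$,*
$$\sqrt{\psi_t}\le(1+5z)\Big(\frac1d\sum_{i=t+1}^{t+d}\mathcal E_i\Big)^{1/2}+3\sqrt{\nu_t}.$$

*Proof.* Let $\zeta=\mathbb E[\eta_t\mid u_s,\ s\le t-d]$. The Walsh expansion gives $\mathbb E\|\eta_t-\zeta\|^2\le\nu_t$. Below, $i$ and $j$ range over $t+1,\dots,t+d$. The corresponding regressors are independent of $\zeta$.

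Put $b_i=X_i^T\zeta$. Multiply the identity $X_i^T\eta_t=e_i+\gamma\sum_{j<i}(X_i^TX_j)e_j$ by $b_i$ and sum over $i$:
$$\sum_ib_i^2+\Big(\sum_ib_iX_i\Big)^T(\eta_t-\zeta)=\sum_je_j\Big(b_j+\gamma X_j^T\sum_{i>j}b_iX_i\Big). \tag{A.5}$$
Conditionally on $\zeta$, we have $\mathbb E\,b_i^2=\|\zeta\|^2$, and we need two more moment bounds.

First, coordinate $k$ of $\sum_ib_iX_i$ is $d\zeta_k+\sum_i\sum_{l\ne k}u_{i-k}u_{i-l}\zeta_l$. Each monomial occurs at most twice, so $\mathbb E\|\sum_ib_iX_i\|^2\le3d^2\|\zeta\|^2$.

Second, split $X_j^T\sum_{i>j}b_iX_i=\sum_{i>j}\sum_{k,l}u_{j-k}u_{i-k}u_{i-l}\zeta_l$ into three groups.

- The terms with $l=k$ sum to at most $d$ copies of $b_j$, with $L^2$ norm at most $d\|\zeta\|$.
- The terms with $i-l=j-k$ equal $u_{j+l-2k}\zeta_l$. Summing first over $k$, their total $L^2$ norm is at most $\sqrt d\sum_l|\zeta_l|\le d\|\zeta\|$.
- The other terms involve three distinct signs, whose ordered indices determine $(k,i,l)$. Each monomial occurs at most six times, so the $L^2$ norm is at most $\sqrt6\,d\|\zeta\|$.

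The total is at most $5d\|\zeta\|$. Taking expectations in (A.5), with $Z^2=\mathbb E\|\zeta\|^2$,
$$dZ^2\le\sqrt3\,dZ\sqrt{\nu_t}+(1+5z)\sqrt d\,Z\Big(\sum_j\mathcal E_j\Big)^{1/2}.$$
We conclude with $\sqrt{\psi_t}\le Z+\sqrt{\nu_t}$. ∎

**Lemma 4.** $\psi_n\le Cz^{-1/2}\exp\big(-2z(1-C\sqrt z)\,n/d\big)$.

*Proof.* Squaring Lemma 3 gives
$$\psi_t\le(1+C\sqrt z)\,\frac1d\sum_{i=t+1}^{t+d}\mathcal E_i+\frac{C\nu_t}{\sqrt z}.$$
Sum with the nondecreasing weights and apply Lemma 2. This gives $\langle\mathcal E\rangle\ge(1-C\sqrt z)\langle\psi\rangle$. By (A.1) and summation by parts,
$$\frac{z(2-z)}d\langle\mathcal E\rangle=1+\sum_{t\ge0}(\pi_{t+1}-\pi_t)\psi_t\le1+\frac{\beta(1+\beta)}d\langle\psi\rangle .$$
Choose $\beta=2z(1-C_1\sqrt z)$, with $C_1$ large and then $z_0$ small. The two inequalities give $\langle\psi\rangle\le dz^{-3/2}$. Since $\psi$ is nonincreasing,
$$\pi_n\psi_n\le1+\sum_{t\ge0}(\pi_{t+1}-\pi_t)\psi_t\lesssim z^{-1/2}.\qquad∎$$

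#### From small step-sizes to the whole disc

Let $U(z)=\log\mathbb E\|M_n\eta\|^2$ for $z\in\mathbb C$. This is the logarithm of a finite sum of squared moduli of polynomials, so it is subharmonic (see Ransford, 1995). The singular values of each factor of $M_n$ are $|1-z|$ and, with multiplicity $d-1$, one. Hence $U\le0$ when $|1-z|\le1$.

**Proof of (3.1).** On the segment $\Sigma=[z_0/2,z_0]$, Lemma 4 gives $U\le-(c\tau-C)_+$. Let $k$ be harmonic in the disc $|1-z|<1$ minus $\Sigma$, with boundary values $1$ on $\Sigma$ and $0$ on the circle. The maximum principle gives $U\le-(c\tau-C)_+\,k$.

On the smaller disc $|1-z|\le1-z_0/4$, the function $k$ has a positive minimum. On the remaining annulus it therefore dominates a positive multiple of $\log(1/|1-z|)$. Thus $k(z)\ge c'\rho(z)$ everywhere, which proves (3.1).

**Proof of (3.2).** Write $1-z=e^{-\zeta}$, and consider the quarter disc $|\zeta|\le z_0$, $0\le\arg\zeta\le\pi/2$. The function
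$$k(\zeta)=|\zeta|^{3/2}\sin\big(\tfrac32(\tfrac\pi2-\arg\zeta)\big)$$
is harmonic there, and $\frac12|\zeta|^{1/2}\,\mathrm{Re}\,\zeta\le k(\zeta)\le3|\zeta|^{1/2}\,\mathrm{Re}\,\zeta$. We claim that
$$U(1-e^{-\zeta})+2\tau\,\mathrm{Re}\,\zeta\le C\tau k(\zeta)+\log\big(C\sqrt{1+\tau}\big).$$
On the imaginary side, on the arc, and for real $\zeta\le1/(1+\tau)$, this follows from $U\le0$. On the rest of the real side it follows from Lemma 4. The maximum principle extends it to the interior, and conjugation handles the lower quarter disc. Since $|\zeta|\le2|z|$ for small $z$, we obtain (3.2).

**Proof of (3.3).** The arithmetic-geometric mean inequality gives $\frac1d\|M_n\|_F^2\ge|\det M_n|^{2/d}=|1-z|^{2\tau}$. Also, step $t$ decreases the squared Frobenius norm by $\rho(z)\|M_{t-1}^*X_t\|^2/d\le\rho(z)$. ∎

### B. Proof of Theorems 2 and 3

Limits are now in probability, and constants may depend on the input, on $\alpha$ and on $\theta$. We allow complex $\alpha$ with $a:=2\,\mathrm{Re}(1/\alpha)-1>0$, so that the argument also covers the setting of Theorem 1. The case $z=0$ is trivial, with $\Gamma=1$.

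#### Complete expression of the iterates

For a horizon $t=O(d)$, let $A$ be the $t\times d$ matrix with rows $X_i^T/\sqrt d$. Let $G=AA^T$, let $L$ be the strictly lower triangular part of $G$, and set
$$\Theta=\alpha^{-1}I+L,\qquad K_t=A^T\Theta^{-1}.$$
The vector with entries $y_i=\alpha(X_i^T\eta_{i-1}-\varepsilon_i)/\sqrt d$ satisfies $\Theta y=A\eta_0-\varepsilon/\sqrt d$ and $\eta_t=\eta_0-A^Ty$. Hence
$$M_t=I-A^T\Theta^{-1}A,\qquad\eta_t=M_t\eta_0+K_t\varepsilon/\sqrt d . \tag{B.1}$$

**Lemma 5.** *If $\Xi+\Xi^*\succeq bI+AA^T$ with $b>0$, then in operator norm*
$$\|\Xi^{-1}\|\le2/b,\qquad\|\Xi^{-1}A\|,\ \|A^T\Xi^{-1}\|\le b^{-1/2},\qquad\|I-A^T\Xi^{-1}A\|\le1 .$$

*Proof.* The first bound is immediate. For $y=\Xi^{-1}Ax$,
$$\|x-A^Ty\|^2=\|x\|^2-y^*(\Xi+\Xi^*-AA^T)y\le\|x\|^2-b\|y\|^2 .$$
Apply this to both $\Xi$ and $\Xi^*$. ∎

By the ergodic theorem, $\max_{i\le t}|G_{ii}-1|\to0$. Therefore
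$$\Theta+\Theta^*=aI+G+o(1)\quad\text{in operator norm.} \tag{B.2}$$
We work on the event, of probability tending to one, where Lemma 5 applies with $b=a/2$ to $\Theta$ and to its analogues on all subintervals.

We also have, uniformly in $i$ and $j$,
$$\mathbb E(G_{ij}-r_{i-j})^2\le C/d . \tag{B.3}$$
Indeed, $G_{ij}=\sum_{l,l'}h_lh_{l'}\,\frac1d\sum_kv_{i-k-l}v_{j-k-l'}$, each inner sum has uncorrelated terms, and $h$ is summable.

#### Toeplitz calculus

Write $\mathrm{tr}=\frac1d\mathrm{Tr}$ and $|Z|_p=(\mathrm{tr}(Z^*Z)^{p/2})^{1/p}$. Call a sequence of matrices with dimensions $O(d)$ *tame* if $|Z|_p$ is bounded in probability for every finite $p$. For tame matrices, write $Z\approx Z'$ if $|Z-Z'|_p\to0$ for every finite $p$.

By Hölder's inequality, $\approx$ is preserved by products with tame matrices. It holds as soon as $|Z-Z'|_2\to0$, or as soon as $Z-Z'$ has bounded rank. Approximating by trigonometric polynomials, we get $T(\varphi)T(\varphi')\approx T(\varphi\varphi')$.

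Fix a partition $\mathcal P$ of $[0,\theta]$ that contains $\theta'$, with points $0=\theta_0<\dots<\theta_m=\theta$. Block $j$ consists of the times in $(\theta_{j-1}d,\theta_jd]$. Let $A_j$ be the corresponding rows of $A$, let $V_j$ be the same matrix built from $v$ in place of $u$, and let $B_j=V_j^TV_j$.

**Lemma 6.** *For continuous $\varphi$,*
$$\mathrm{tr}\big(T(\varphi)B_{j_1}\cdots B_{j_\ell}\big)\longrightarrow\mathfrak m(j_1,\dots,j_\ell)\int\varphi\quad\text{in }L^2,$$
*where $0\le\mathfrak m\le\ell!\,(1+\theta)^\ell$ and $\mathfrak m$ does not depend on the law of $v$.*

*Proof.* We follow the count of Hammond and Miller (2005) and Bryc et al. (2006). First take $\varphi=e^{-ib\omega}$ with $b\in\mathbb Z$. The trace is
$$d^{-\ell-1}\sum\ \prod_{q=1}^\ell v_{i_q}v_{i'_q},\qquad i_q=t_q-k_{q-1},\quad i'_q=t_q-k_q,$$
where $t_q$ ranges over block $j_q$, $0\le k_q<d$, and $k_\ell-k_0=b$. A term is determined by $k_0$ and the indices $i_q,i'_q$, which must satisfy $\sum_q(i_q-i'_q)=b$.

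The expectation of a term vanishes unless each index value occurs at least twice. A pattern of equalities then contributes $O(d^\ell)$ terms, unless it has exactly $\ell$ distinct values and makes the linear constraint vacuous. This requires $b=0$ and a matching of the $i_q$ with the $i'_q$. For each of the $\ell!$ matchings, the normalized number of terms tends to the volume of a polytope contained in $[0,1]\times[-1,\theta]^\ell$.

The second moment involves two such sums and two constraints. Both constraints are vacuous only if each sum is matched within itself. So the second moment tends to the square of the limiting mean.

In particular, $\mathbb E|V_j|_p^p$ is bounded for every $p$. General $\varphi$ follows by uniform approximation. ∎

**Lemma 7.** *For continuous $\varphi$,*
$$T(\varphi)V_j\approx V_jT(\varphi),\quad A_j\approx V_jT(\hat h),\quad T(\varphi)K_t\approx K_tT(\varphi),\quad T(\varphi)M_t\approx M_tT(\varphi).$$

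*Proof.* Let $J=T(e^{-i\omega})$ be the shift. Since $JJ^T\approx J^TJ\approx I$, it suffices to check the commutation relations for $J$. Any rectangular Toeplitz matrix commutes with $J$ up to rank two, which gives the first relation.

Next, $A_j=\sum_lh_lV_j^{(l)}$, where $V_j^{(l)}$ is built from $v$ delayed by $l$. This matrix has the law of $V_j$ and differs from $V_jT(e^{-il\omega})$ in at most $|l|$ columns. Summability of $h$ shows that $A_j$ is tame and gives the second relation.

Finally, the nonzero entries of $J\Theta-\Theta J$ have the form $G_{i-1,j}-G_{i,j+1}$. Each is a difference of two products of inputs, divided by $d$. Thus $\mathbb E\|J\Theta-\Theta J\|_F^2=O(1)$. As $\Theta^{-1}$ is bounded, $J\Theta^{-1}\approx\Theta^{-1}J$. The last two relations follow, because $A$ is Toeplitz and tame. ∎

By Lemma 6, the moments of $B_j$ converge to those of a probability measure $\mu_j$ on $[0,\infty)$ with a finite exponential moment. Polynomials are therefore dense in $L^p$ of $\mu_j$, and of any polynomially weighted version of $\mu_j$.

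For $q(\omega,x)=\sum_l\varphi_l(\omega)x^l$, a polynomial in $x$ with continuous coefficients, put $q[B_j]=\sum_lT(\varphi_l)B_j^l$. By Lemma 7, this map respects products and adjoints up to $\approx$. By Lemma 6, for even $p$,
$$|q[B_j]|_p\to\|q\|_{L^p(d\omega\otimes\mu_j)} . \tag{B.4}$$

For fixed $j_1,\dots,j_\ell$ and ordinary polynomials $q_i$, define
$$\Phi(q_1,\dots,q_\ell)=\lim\mathrm{tr}\big(q_1(B_{j_1})\cdots q_\ell(B_{j_\ell})\big).$$
Hölder's inequality gives $|\Phi|\le\prod_i\|q_i\|_{L^p(\mu_{j_i})}$ for even $p\ge\ell$. Hence $\Phi$ extends continuously to these spaces, and it does not depend on the input. For polynomials with coefficients depending on $\omega$, Lemmas 6 and 7 give
$$\mathrm{tr}\big(T(\varphi)\,q_1[B_{j_1}]\cdots q_\ell[B_{j_\ell}]\big)\to\int\varphi(\omega)\,\Phi\big(q_1(\omega,\cdot),\dots,q_\ell(\omega,\cdot)\big). \tag{B.5}$$

#### Proof for the bias term

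**Step 1: a block approximation.** Let $\lambda=\alpha^{-1}+R-S/2$, whose real part is $a/2$. Define $\tilde\Theta$ by replacing each diagonal block of $\Theta$ with
$$\tilde\Theta_j=T(\lambda)+\tfrac12A_jA_j^T .$$
Then $\tilde\Theta+\tilde\Theta^*=aI+G$. The matrix $\Theta-\tilde\Theta$ is block diagonal, and its blocks are those of $(L-T(R))-\frac12(G-T(S))$. By (B.3),
$$\limsup_d\ \mathbb E|\Theta-\tilde\Theta|_2^2\le C\sum_j(\theta_j-\theta_{j-1})^2\le C\theta\,\mathrm{mesh}(\mathcal P).$$
Put $\tilde M_t=I-A^T\tilde\Theta^{-1}A$. We have $M_t-\tilde M_t=A^T\Theta^{-1}(\Theta-\tilde\Theta)\tilde\Theta^{-1}A$, so Lemma 5 gives
$$|M_t-\tilde M_t|_2\le C\,|\Theta-\tilde\Theta|_2 . \tag{B.6}$$
Block forward substitution shows that $\tilde M_t=Q_m\cdots Q_1$, where $Q_j=I-A_j^T\tilde\Theta_j^{-1}A_j$ is a contraction. The same statements hold at time $s$, using the blocks before $\theta'$.

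**Step 2: each block is a function of $z_\omega$ and $B_j$.** Since $z_\omega=S/(\lambda+S/2)$,
$$1-\frac{S(\omega)x}{\lambda(\omega)+S(\omega)x/2}=F_{z_\omega}(x),\qquad\text{where}\quad F_z(x)=1-\frac{zx}{1-z/2+zx/2}.$$
For $z\in\mathbb D$ and $x\ge0$ we have $|F_z(x)|\le1$.

Fix an even $p\ge2m$ and $\delta>0$. Choose a polynomial $q(\omega,x)$ such that
$$\big\|(1+x)^2\big(q-(\lambda+Sx/2)^{-1}\big)\big\|_{L^p(d\omega\otimes\mu_j)}\le\delta .$$
By Lemma 7, $A_j^TA_j\approx T(S)B_j$ and
$$E:=A_j-\tilde\Theta_jA_j\,q[B_j]\approx A_j\,\big(1-(\lambda+Sx/2)q\big)[B_j].$$
As in (B.4), it follows that $|E|_p\le C\delta+o(1)$. Now
$$Q_j=I-A_j^TA_j\,q[B_j]-A_j^T\tilde\Theta_j^{-1}E,$$
and $A_j^T\tilde\Theta_j^{-1}$ is bounded by Lemma 5. So $Q_j$ is within $C\delta+o(1)$ of $(1-Sxq)[B_j]$ in $|\cdot|_p$. The function $1-Sxq$ is itself within $C\delta$ of $F_{z_\omega}(x)$ in $L^p(d\omega\otimes\mu_j)$.

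The matrix $\tilde M_t\tilde M_s^*$ is a product of at most $2m$ factors $Q_j$ and $Q_j^*$. Insert these approximations in (B.5), apply Hölder's inequality on both sides, and let $\delta\to0$. We obtain
$$\mathrm{tr}\big(T(\varphi)\tilde M_t\tilde M_s^*\big)\to\int\varphi(\omega)\,\Gamma_{\mathcal P}(z_\omega), \tag{B.7}$$
where $\Gamma_{\mathcal P}(z)=\Phi(F_z,\dots,F_z,\overline{F_z},\dots,\overline{F_z})$. This function is continuous on $\mathbb D$, bounded by one, and independent of the input and of $\alpha$.

**Step 3: refining the partition.** Take binary white input, $\alpha=z$ and $\varphi=1$, so that $z_\omega\equiv z$. By (B.6) and (B.7),
$$\limsup_d\big|\mathbb E\,\mathrm{tr}(M_tM_s^*)-\Gamma_{\mathcal P}(z)\big|\le C_z\sqrt{\mathrm{mesh}(\mathcal P)} .$$
As $\mathcal P$ is arbitrary, $\Gamma(z;\theta,\theta')$ exists, and it is the limit of $\Gamma_{\mathcal P}(z)$ as the mesh tends to zero.

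For a general input, (B.6), (B.7) and dominated convergence now give
$$\mathrm{tr}\big(T(\varphi)M_tM_s^*\big)\to\int\varphi(\omega)\,\Gamma(z_\omega;\theta,\theta'). \tag{B.8}$$
For real $\alpha$ we have $\Delta^{\rm bias}_{t,s}=M_tT(P)M_s^T/d$. Lemma 7 gives $T(\varphi)M_tT(P)\approx T(\varphi P)M_t$, and Theorem 2 follows. ∎

#### Proof for the variance term

Here $\alpha$ is real, so $1/a=\alpha/(2-\alpha)$. By (B.1) and (B.2), in operator norm,
$$I-M_sM_s^T=K_s(\Theta+\Theta^T-G)K_s^T=aK_sK_s^T+o(1),$$
with $\Theta$ and $G$ taken at horizon $s$.

Pad $K_s$ with zero columns to size $d\times t$, and let $M_{s,t}$ be the transition matrix from time $s$ to time $t$. The first $s$ columns of $K_t$ are those of $M_{s,t}K_s$. Hence
$$K_tK_s^T=a^{-1}(M_{s,t}-M_tM_s^T)+o(1).$$
Since $\Delta^{\rm variance}_{t,s}=K_tT(N)K_s^T/d$, Lemma 7 gives
$$\mathrm{Tr}\big(T(\varphi)\Delta^{\rm variance}_{t,s}\big)=a^{-1}\,\mathrm{tr}\big(T(\varphi N)(M_{s,t}-M_tM_s^T)\big)+o(1).$$
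By stationarity, $M_{s,t}$ has the law of $M_{t-s}$. This matrix differs from $M_{\lfloor(\theta-\theta')d\rfloor}$ by a bounded matrix of rank at most one. Applying (B.8) to both terms proves Theorem 3. ∎

### C. Proof of Proposition 1

Use binary white input and $n=\lfloor\tau d\rfloor$, so that $G=\Theta+\Theta^T-aI$ exactly. Let $Q=(I+\alpha L)^{-1}=\Theta^{-1}/\alpha$. From $I-M_n^TM_n=aA^T\Theta^{-T}\Theta^{-1}A$ and $\mathrm{Tr}\,Q=n$, we get
$$|M_n|_2^2=1-2(2-\alpha)\frac nd+(2-\alpha)^2|Q|_2^2 . \tag{C.1}$$

Triangular truncation is bounded on Schatten classes for $1<p<\infty$, uniformly in the dimension (Gohberg and Krein, 1970). With Lemma 6, this bounds $\mathbb E|L|_8^8$. Also $\|Q\|\le2/(2-\alpha)$ by Lemma 5. Expand
$$Q=I-\alpha L+\alpha^2L^2-\alpha^3L^3+\alpha^4QL^4 .$$
Since the powers of $L$ have zero trace, uniformly in $d$,
$$\mathbb E|Q|_2^2=\frac nd+\alpha^2\,\mathbb E|L|_2^2-2\alpha^3\,\mathbb E\,\mathrm{tr}(L^2L^T)+O(\alpha^4).$$

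For $i>j$ we have $\mathbb E\,G_{ij}^2=1/d$, so $\mathbb E|L|_2^2\to\tau^2/2$.

For $i>j>k$, each term of $d^3G_{ij}G_{jk}G_{ik}$ is the product of the signs at the endpoints of three intervals, of lengths $i-j$, $j-k$ and $i-k$. Its mean is one if the two short intervals tile the long one, and zero otherwise. The two possible orders of the tiling occur for $d$ and $(d-i+k)_+$ terms respectively. Thus
$$\mathbb E\,\mathrm{tr}(L^2L^T)\to\frac{\tau^3}6+\int_0^\tau(\tau-y)\,y\,(1-y)_+\,dy .$$
Substituting in (C.1) and comparing with the expansion of $e^{-\alpha(2-\alpha)\tau}$ gives the result. ∎

## References

- Bach, F. and E. Moulines (2013). Non-strongly-convex smooth stochastic approximation with convergence rate O(1/n). In *Adv. NIPS*.
- Björck, Å. and T. Elfving (1979). Accelerated projection methods for computing pseudoinverse solutions of systems of linear equations. *BIT* 19.
- Bryc, W., A. Dembo, and T. Jiang (2006). Spectral measure of large random Hankel, Markov and Toeplitz matrices. *Ann. Probab.* 34.
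- Butterweck, H. J. (2001). A wave theory of long adaptive filters. *IEEE Trans. Circuits Syst. I* 48.
- Clarkson, P. M. and P. R. White (1987). Simplified analysis of the LMS adaptive filter using a transfer function approximation. *IEEE Trans. Acoust. Speech Signal Process.* 35.
- Défossez, A. and F. Bach (2014). Constant step size least-mean-square: bias-variance trade-offs and optimal sampling distributions. arXiv preprint.
- Dereziński, M. and X. Dong (2026). How AI settled the complexity of the oldest SGD algorithm. arXiv:2606.29593.
- Douglas, S. C. and W. Pan (1995). Exact expectation analysis of the LMS adaptive filter. *IEEE Trans. Signal Process.* 43.
- Gohberg, I. and M. G. Krein (1970). *Theory and Applications of Volterra Operators in Hilbert Space*. AMS.
- Guo, L., L. Ljung, and G.-J. Wang (1997). Necessary and sufficient conditions for stability of LMS. *IEEE Trans. Automat. Control* 42.
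- Hammond, C. and S. J. Miller (2005). Distribution of eigenvalues for the ensemble of real symmetric Toeplitz matrices. *J. Theoret. Probab.* 18.
- Hassibi, B., A. H. Sayed, and T. Kailath (1996). H∞ optimality of the LMS algorithm. *IEEE Trans. Signal Process.* 44.
- Jain, P., S. M. Kakade, R. Kidambi, P. Netrapalli, and A. Sidford (2018). Accelerating stochastic gradient descent for least squares regression. In *Proc. COLT*.
- Macchi, O. (1995). *Adaptive Processing: The Least Mean Squares Approach with Applications in Transmission*. Wiley.
- Macchi, O. and E. Eweda (1983). Second-order convergence analysis of stochastic adaptive linear filtering. *IEEE Trans. Automat. Control* 28.
- Mazo, J. E. (1979). On the independence theory of equalizer convergence. *Bell Syst. Tech. J.* 58.
- Nagaraj, D., X. Wu, G. Bresler, P. Jain, and P. Netrapalli (2020). Least squares regression with Markovian data: fundamental limits and algorithms. In *Adv. NeurIPS*.
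- Paquette, C., K. Lee, F. Pedregosa, and E. Paquette (2021). SGD in the large: average-case analysis, asymptotics, and stepsize criticality. In *Proc. COLT*.
- Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.
- Schliserman, M. and T. Koren (2026). Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469.
- Widrow, B., J. M. McCool, M. G. Larimore, and C. R. Johnson (1976). Stationary and nonstationary learning characteristics of the LMS adaptive filter. *Proc. IEEE* 64.
- Young, D. (1954). Iterative methods for solving partial difference equations of elliptic type. *Trans. Amer. Math. Soc.* 76.
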